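# Quasi M-convex Function Minimization in $O(n^2\log L)$ Time: Jump Systems and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** quasiconvex function, M-convex function, jump system, analytic center, oracle complexity

**Abstract.** Murota and Shioura showed that a semistrictly quasi M-convex function of $n$ variables, whose effective domain is an M-convex set of diameter $L$, can be minimized from a given feasible vector in $O(n^4(\log L)^2)$ time. We reduce this bound to $O(n^2\log L)$ under weaker assumptions. The function has to satisfy a one-sided ordinal exchange axiom, and its effective domain has to be a simultaneous exchange jump system. This covers jump M-convex functions, and semistrictly quasi M$^\natural$-convex functions with M$^\natural$-convex domains. The algorithm only tests feasibility and compares function values. For large $n$ and $L\ge7$, we also prove that every deterministic algorithm needs $\Omega(n^2\log L/\log n)$ comparisons, or $\Omega(n^2\log L/(\log n)^2)$ evaluations, already for semistrictly quasi M$^\natural$-convex functions on a cube.

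## 1 Introduction

Descent methods often depend on the objective function only through the order of its values. Quasiconvexity is the usual way to express this in continuous optimization. Murota and Shioura [8] carried the idea over to the integer lattice. They replaced the exchange inequality of M-convex functions by a condition on the signs of the two differences in it, and obtained the following result.

**Theorem 1.1** ([8, Th. 4.9]). *Let $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ satisfy* (SSQM$^{\ne}$) *(see Section 2.2), and let $\operatorname{dom}f$ be an M-convex set of $\ell_\infty$-diameter $L<\infty$. Given a vector in $\operatorname{dom}f$, a minimizer of $f$ can be found in $O(n^4(\log L)^2)$ time.*

The proof uses the domain reduction method of Shioura [10]. Later work has gone in three directions.

- For M-convex functions, the scaling algorithms of Shioura [11] and Tamura [14] take $O(n^3\log(L/n))$ time. A variant in [11] takes $O((n^3+n^2\log(L/n))\log(L/n)/\log n)$ time. Tamura's algorithm also applies to quasi M-convex functions.
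- For semistrictly quasi M$^\natural$-convex functions with M$^\natural$-convex domains, Murota and Shioura [9, Cor. 2.11] obtained $O(n^4(\log L)^2)$ by domain reduction. They also showed that the proximity theorem behind scaling fails for this class [9, Ex. 2.18].
- Shioura and Tanaka [12] extended domain reduction to the M-convex functions on jump systems of Murota [6].

Our aim is to treat all of these classes with one faster algorithm, and to show that little further improvement is possible for their common generalization. We use the following axiom, whose notation is explained in Section 2.1.

> **(SSQJ)** For all $x,y\in\operatorname{dom}f$ with $f(x)>f(y)$ and every $(x,y)$-increment $s$, some $d\in\operatorname{Mv}(x,y;s)$ satisfies
> $$f(x+d)<f(x)\qquad\text{or}\qquad f(y-d)\le f(y).$$

The results are as follows.

(i) Suppose that $f$ satisfies (SSQJ), that $\operatorname{dom}f$ is a simultaneous exchange jump system, and that we are given a vector in $\operatorname{dom}f$ within $\ell_\infty$-distance $L\ge2$ of a minimizer. Then a minimizer can be found in $O(n^2\log L)$ time (Theorem 4.6). The value of $L$ need not be known.

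(ii) For large $n$ and $L\ge7$, every deterministic algorithm needs $\Omega(n^2\log L/\log n)$ comparisons, or $\Omega(n^2\log L/(\log n)^2)$ evaluations. This holds even for semistrictly quasi M$^\natural$-convex functions on a cube of side at most $L$ (Theorem 5.2).

Thus (i) improves the bounds of Theorem 1.1 and of [9, Cor. 2.11] by a factor of $n^2\log L$. By (ii), it is optimal among deterministic comparison algorithms up to a factor of $\log n$, both for the class in (i) and for the class in [9].

**Remark 1.2.** The algorithm uses no proximity theorem. It maintains an interval containing a minimizer and measures progress by the product of the distances to the faces of that interval. This potential comes from the analytic center of Sonnevend [13] and the cutting plane methods built on it [1]; we never compute the center. The cuts are a form of the minimizer cut property of [8, 9, 10, 12], and the long steps resemble the scaled greedy steps of Hochbaum [4]. Nested hard instances were used for submodular minimization by Chakrabarty, Graur, Jiang and Sidford [3]. □

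Section 2 collects known definitions, and Section 3 relates (SSQJ) to them. The algorithm is given in Section 4 and the lower bounds in Section 5.

## 2 Review of Exchange Properties

### 2.1 Definitions and Notation

Let $V=\{1,\dots,n\}$ with $n\ge2$. We write $\chi_k$ for the $k$-th unit vector, and put $\chi_0=\mathbf 0$ and $x(V)=\sum_kx(k)$. The sets of positive and negative coordinates of $x$ are $\operatorname{supp}^+(x)$ and $\operatorname{supp}^-(x)$. Intervals $[l,u]$ consist of integer vectors. For $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ we put $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. The restriction $f_B$ to an interval $B$ equals $f$ on $B$ and $+\infty$ elsewhere.

A *step* is a vector $\pm\chi_k$ with $k\in V$. We say that $z$ lies *between* $x$ and $y$ if $x\wedge y\le z\le x\vee y$. A step $s$ is an *$(x,y)$-increment* if $x+s$ lies between $x$ and $y$. For such $s$, the set of *moves* is
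$$\operatorname{Mv}(x,y;s)=\{s\}\cup\{s+t\mid t\text{ is an }(x+s,y)\text{-increment}\}.$$
For every move $d$, both $x+d$ and $y-d$ lie between $x$ and $y$.

A *comparison* of $x$ and $y$ reports whether $f(x)$ and $f(y)$ are finite, and which of $<,=,>$ holds between them. An *evaluation* returns $f(x)$. Each query and each arithmetic operation is counted as unit time.

### 2.2 Quasi M-convex and M$^\natural$-convex Functions

A function $f$ is *M$^\natural$-convex* if, for all $x,y\in\operatorname{dom}f$ and $i\in\operatorname{supp}^+(x-y)$, there is $j\in\operatorname{supp}^-(x-y)\cup\{0\}$ such that $d=\chi_j-\chi_i$ satisfies
$$f(x)+f(y)\ge f(x+d)+f(y-d).\tag{2.1}$$
It is *M-convex* if $j\neq0$ can always be chosen. A set is M$^\natural$-convex (M-convex) if its indicator function is. The sum of a separable convex function and a convex function of $x(V)$, restricted to an interval, is M$^\natural$-convex [5, Sect. 6.3].

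The inequality (2.1) implies
$$f(x+d)<f(x),\quad\text{or}\quad f(y-d)<f(y),\quad\text{or}\quad f(x+d)=f(x)\ \text{and}\ f(y-d)=f(y).\tag{2.2}$$
The quasiconvex versions in [8, 9] are obtained from this condition.

> **(SSQM$^\natural$)** For all $x,y\in\operatorname{dom}f$ and $i\in\operatorname{supp}^+(x-y)$, some $j\in\operatorname{supp}^-(x-y)\cup\{0\}$ gives (2.2) with $d=\chi_j-\chi_i$.

> **(SSQM$^{\ne}$)** For all $x,y\in\operatorname{dom}f$ with $f(x)\ne f(y)$ and $i\in\operatorname{supp}^+(x-y)$, some $j\in\operatorname{supp}^-(x-y)$ gives (2.2) with $d=\chi_j-\chi_i$.

Functions with (SSQM$^\natural$) are called *semistrictly quasi M$^\natural$-convex*.

### 2.3 Jump Systems

Jump systems are due to Bouchet and Cunningham [2]. Following Murota [7], a nonempty set $D\subseteq\mathbf Z^V$ is a *simultaneous exchange jump system* if it has the following property.

> **(J$^\natural$-EXC)** For all $x,y\in D$ and every $(x,y)$-increment $s$, some $d\in\operatorname{Mv}(x,y;s)$ satisfies $x+d\in D$ and $y-d\in D$.

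M-convex sets, M$^\natural$-convex sets and constant-parity jump systems have this property [7].

A function is *jump M$^\natural$-convex* if, for all $x,y\in\operatorname{dom}f$ and every $(x,y)$-increment $s$, some $d\in\operatorname{Mv}(x,y;s)$ satisfies (2.1). Its effective domain then satisfies (J$^\natural$-EXC). This class contains the jump M-convex functions of [6], such as separable convex functions of the degree sequences of the subgraphs of a graph.

## 3 Quasi Jump M$^\natural$-convex Functions

The axiom (SSQJ) is weaker than each of the axioms for functions in Section 2.

**Theorem 3.1.** *Each of* (SSQM$^{\ne}$), (SSQM$^\natural$) *and jump M$^\natural$-convexity implies* (SSQJ).

*Proof.* Both (2.1) and (2.2) imply that $f(x+d)<f(x)$ or $f(y-d)\le f(y)$. This settles jump M$^\natural$-convex functions, and the increments $s=-\chi_i$ for the other two axioms. For $s=\chi_i$, apply those axioms to $(y,x)$, and note that (2.2) is unchanged when $(x,y,d)$ is replaced by $(y,x,-d)$. □

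Since moves stay between $x$ and $y$, both (SSQJ) and (J$^\natural$-EXC) are preserved under restriction to an interval. They are also preserved when the sign of one coordinate is reversed. Moreover, (SSQJ) and (SSQM$^\natural$) depend only on the order of the function values.

**Example 3.2.** Let $h_0,\dots,h_m$ satisfy (SSQJ), have a common interval as their effective domain, and take values in $[0,1)$ there. Then $f(\xi,x)=\xi+h_\xi(x)$, for $0\le\xi\le m$, satisfies (SSQJ). Indeed, between vectors with different $\xi$, any increment can be completed to a move that lowers $\xi$. The functions $h_\xi$ may be entirely unrelated. □

The next lemma lets us detect room in a jump system with a constant number of tests. For distinct $j,k\in V$ and an integer $\alpha\ge1$, a *$(j,k,\alpha)$-candidate* is a vector
$$p\chi_j+qt,\qquad t=\pm\chi_k,\quad p\in\{\alpha,\alpha+1\},\quad q\in\{0,p-3,p-2,p-1,p\},\quad q\ge0.$$
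Every candidate has $q\le p$.

**Lemma 3.3.** *Let $D$ satisfy* (J$^\natural$-EXC), *and let $z,w\in D$ satisfy*
$$w(j)-z(j)-\sum_{i\ne j,k}|w(i)-z(i)|\ \ge\ 2\alpha-1.\tag{3.1}$$
*Then there is a $(j,k,\alpha)$-candidate $d$ such that $z+d$ belongs to $D$ and lies between $z$ and $w$.*

*Proof.* While $w(i)\ne z(i)$ for some $i\ne j,k$, move $w$ toward $z$ by (J$^\natural$-EXC), using the increment in coordinate $i$. The sum in (3.1) drops by at least one and $w(j)$ by at most one, so (3.1) is preserved. We may therefore assume
$$w=z+\lambda\chi_j+\beta t,\qquad t=\pm\chi_k,\quad\beta\ge0,\quad\lambda\ge2\alpha-1.$$

(Case 1: $\lambda-\beta\ge\alpha$) Move $w$ toward $z$ repeatedly with the increment $-t$. This never decreases $\lambda-\beta$, so we reach $z+\lambda'\chi_j\in D$ with $\lambda'\ge\alpha$. Now move from $z$ toward this vector. Each move is $\chi_j$ or $2\chi_j$, so we meet $z+p\chi_j$ with $p\in\{\alpha,\alpha+1\}$.

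(Case 2: $\lambda-\beta<\alpha$) Here $\beta\ge\alpha$. Move from $z$ toward $w$, and write the current vector as $z+p\chi_j+qt$. As long as $p<\alpha$, use the increment $t$ if $p-q\ge2$, and $\chi_j$ otherwise. The chosen increment is available, since $q\le p<\alpha\le\min\{\lambda,\beta\}$.

A move starting with $t$ lowers $p-q$ by $0$, $1$ or $2$. A move starting with $\chi_j$ raises it by $0$, $1$ or $2$. Hence $0\le p-q\le3$ throughout. Each move increases $p+q$ and raises $p$ by at most two, so the process stops with $p\in\{\alpha,\alpha+1\}$. □

## 4 Minimization of Quasi Jump M$^\natural$-convex Functions

### 4.1 Properties of Minimizers

We need an optimality criterion and a minimizer cut property. The arguments follow those in [8, Sect. 4.1] and [9].

**Theorem 4.1.** *Let $f$ satisfy* (SSQJ). *A vector $x\in\operatorname{dom}f$ is a minimizer if and only if $f(x)\le f(x+d)$ for all $d\in\mathbf Z^V$ with $\|d\|_1\le2$.*

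*Proof.* Necessity is clear. If $x$ is not a minimizer, take $y$ with $f(y)<f(x)$ and $\|y-x\|_1$ minimum. Apply (SSQJ) with any increment. Since $y-d$ is closer to $x$, we have $f(y-d)\ge f(x)>f(y)$. Hence $f(x+d)<f(x)$. □

**Theorem 4.2.** *Let $f$ satisfy* (SSQJ) *and have a minimizer. Let $z\in\mathbf Z^V$, and let $t$ be a step with $z+t\in\operatorname{dom}f$. Suppose that $f(z+t)\le f(z)$, and that $f(z+t)\le f(z+t')$ for all steps $t'$. Then some minimizer $y$ satisfies $\langle t,y\rangle\ge\langle t,z+t\rangle$.*

*Proof.* Suppose not, and take a minimizer $y$ maximizing $\langle t,y\rangle$. Put $x=z+t$. Then $f(x)>f(y)$, and $-t$ is an $(x,y)$-increment. Let $d$ be the move given by (SSQJ) for this increment.

The vector $x+d$ is $z$ or $z+t'$ for some step $t'$, so $f(x+d)\ge f(x)$. Therefore $y-d$ is a minimizer. But $\langle t,y-d\rangle>\langle t,y\rangle$, a contradiction. □

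A cut of this kind can be found with $O(n)$ comparisons. Let $B=[l,u]$ with $l\ne u$, and let $x\in B\cap\operatorname{dom}f$.

**Procedure CUT**

**Step 1:** Choose a step $s$ with $x+s\in B$, and then a step $t$ minimizing $f_B(x+s+t)$.

**Step 2:** If $f_B(x+s+t)\le f_B(x+s)$, return $z=x+s$ and $t$.

**Step 3:** Otherwise, return $z=x$ and a step $t$ minimizing $f_B(x+t)$. □

The step $t=-s$ is allowed in Step 1, so the minimum there is at most $f(x)$. If Step 3 is reached, then $f_B(x+s)<f(x)$. In both cases $z$ and $z+t$ belong to $B$, and Theorem 4.2 applies to $f_B$, $z$ and $t$.

### 4.2 Algorithm

For an interval $B=[l,u]$ and $x\in B$, define
$$\pi_k(\xi)=(\xi-l(k)+1)(u(k)-\xi+1),\qquad\pi(x)=\prod_{k\in V}\pi_k(x(k)).$$
Given an integer $P\ge1$, call a unit change from $\xi$ to $\xi'=\xi\pm1$ within $[l(k),u(k)]$ *cheap* if
$$(P+1)\,\pi_k(\xi')\ge P\,\pi_k(\xi).$$
The function $\pi_k$ is log-concave. Consequently, if the last change in a monotone sequence of unit changes is cheap, then all of them are cheap.

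A candidate $d=p\chi_j+qt$ is *admissible at $z$* if $z+d\in B\cap\operatorname{dom}f$ and all $q$ unit changes of coordinate $k$ are cheap. Testing this takes one query and $O(1)$ arithmetic operations.

The following procedure tries to raise $x(j)$ by at least $P$ using only cheap changes of the other coordinates.

**Procedure PUSH$(x,j,P)$**

**Step 0:** If $u(j)-x(j)<4P$, report failure. Otherwise put $z:=x$ and $\alpha:=\lceil P/n\rceil$.

**Step 1:** For each $k\in V\setminus\{j\}$ in turn, repeat the following while some $(j,k,\alpha)$-candidate $d$ is admissible at $z$: set $z:=z+d$, and if $z(j)\ge x(j)+P$, report success and return $z$.

**Step 2:** Report failure. □

At most $\lceil P/\alpha\rceil\le n$ candidates are accepted, and each $k$ is abandoned at most once. Hence PUSH takes $O(n)$ time.

The main algorithm receives $x_0\in\operatorname{dom}f$ and an integer $\rho\ge2$. It minimizes $f$ over $B_0=[x_0-\rho\mathbf 1,\,x_0+\rho\mathbf 1]$.

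**Algorithm CUT_AND_PUSH**

**Step 0:** Put $x:=x_0$ and $[l,u]:=B_0$.

**Step 1:** If $l=u$, output $x$ and stop.

**Step 2:** Obtain $z$ and $t$ from CUT, and set $x:=z+t$. Let $t=\pm\chi_j$. If $t=-\chi_j$, perform Steps 3 and 4 with the sign of coordinate $j$ reversed.

**Step 3:** Put $a:=x(j)-l(j)$, and set $l(j):=l(j)+\lceil a/2\rceil$.

**Step 4:** Call PUSH$(x,j,P)$ with $P=256a$. On success, replace $x$ by the returned vector. Go to Step 1. □

By symmetry we assume $t=\chi_j$ from now on. In Step 3 we have $a\ge1$, because $x-\chi_j\in[l,u]$. The new lower bound does not exceed $x(j)$. Thus $x$ stays in $[l,u]\cap\operatorname{dom}f$, and by Theorem 4.2 the interval keeps a minimizer of $f_{B_0}$. The interval shrinks in every iteration, so the algorithm terminates with a correct output.

### 4.3 Analysis

In this subsection $\operatorname{dom}f$ satisfies (J$^\natural$-EXC). We call an iteration a *success* or a *failure* according to the outcome of PUSH. We follow two quantities, both taken with respect to the current interval:
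$$\pi(x)\qquad\text{and}\qquad\Pi=\max\{\pi(y)\mid y\in[l,u]\cap\operatorname{dom}f\}.$$
The value $\Pi$ never increases, and
$$1\le\pi(x)\le\Pi\le(2\rho+1)^{2n}.\tag{4.1}$$

**Lemma 4.3.** *A success multiplies $\pi(x)$ by at least $2$. A failure multiplies it by at least $1/8$.*

*Proof.* A unit change inside the interval multiplies $\pi(x)$ by at least $1/2$. So Step 2 multiplies it by at least $1/4$. Step 3 replaces the factor $a+1$ by $\lfloor a/2\rfloor+1\ge(a+1)/2$. This proves the statement on failures.

In a success, $x(j)$ rises by at least $P$ and at most $(P-1)+(\alpha+1)\le2P$. Steps 3 and 4 together have the following effects.

- The factor $x(j)-l(j)+1$ is multiplied by at least $P/(a+1)\ge128$.
- The factor $u(j)-x(j)+1$ is multiplied by at least $1/2$, by Step 0 of PUSH.
- The other coordinates undergo at most $2P$ unit changes, since $q\le p$ for every candidate. These changes are cheap, so they contribute at least $(1+1/P)^{-2P}\ge e^{-2}$.

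Including Step 2, the total factor is at least $16/e^2>2$. □

The key fact is that a failure bounds the $j$-th coordinate of every maximizer of $\pi$, however far $x$ may be from such a maximizer.

**Lemma 4.4.** *Suppose that* PUSH$(x,j,P)$ *fails. Then every maximizer $y$ of $\pi$ over $[l,u]\cap\operatorname{dom}f$ satisfies $y(j)<x(j)+4P$.*

*Proof.* This is clear if the failure occurs in Step 0. Otherwise let $z$ be the last vector of the procedure, so that $z(j)<x(j)+P$. Suppose that $y(j)\ge x(j)+4P$.

Starting from $w=z$, and as long as $w(j)<z(j)+2P$, apply (J$^\natural$-EXC) to $w$, $y$ and the increment $\chi_j$, and replace $w$ by $w+d$. The vector $y$ is kept fixed. Each move is $\chi_j$, $2\chi_j$, or $\chi_j+t$ with $t$ a step in another coordinate. We end with a vector $w\in\operatorname{dom}f$ between $z$ and $y$ of the form
$$w=z+\lambda\chi_j+v,\qquad\lambda\ge2P,\quad v(j)=0,\quad\|v\|_1\le\lambda.$$

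**Claim 1:** If $v(k)\ne0$, then all unit changes leading from $z(k)$ to $y(k)$ are cheap.

[Proof of Claim 1] Some move was $\chi_j+\sigma\chi_k$, where $\sigma$ is the sign of $y(k)-z(k)$. Hence $y-\chi_j-\sigma\chi_k\in[l,u]\cap\operatorname{dom}f$. The maximality of $y$ gives
$$\frac{\pi_k(y(k))}{\pi_k(y(k)-\sigma)}\ \ge\ \frac{\pi_j(y(j)-1)}{\pi_j(y(j))}\ \ge\ \frac{y(j)-l(j)}{y(j)-l(j)+1}\ \ge\ \frac P{P+1}.$$
So the last unit change is cheap, and therefore all of them are. [End of Claim 1]

Choose $k\ne j$ with $|v(k)|$ maximum. Let $z^k$ be the vector at which PUSH abandoned $k$.

**Claim 2:** The pair $z^k,w$ satisfies (3.1).

[Proof of Claim 2] By the choice of $k$,
$$\lambda-\sum_{i\ne j,k}|v(i)|\ \ge\ \lambda-\|v\|_1+\frac{\|v\|_1}{n-1}\ \ge\ \frac\lambda{n-1}\ >\ \frac{2P}n\ >\ 2\alpha-2.$$
The left-hand side is an integer, so the pair $z,w$ satisfies (3.1). Each candidate accepted after $z^k$ raised coordinate $j$ by $p$ and changed one other coordinate by $q\le p$. Replacing $z$ by $z^k$ therefore does not decrease the left-hand side of (3.1). [End of Claim 2]

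Lemma 3.3 now gives a $(j,k,\alpha)$-candidate $d$ such that $z^k+d\in\operatorname{dom}f$ lies between $z^k$ and $w$. In particular, $z^k+d\in[l,u]$.

Coordinate $k$ was not changed after it was abandoned, so $z^k(k)=z(k)$. If $v(k)=0$, then $d(k)=0$. Otherwise the unit changes of coordinate $k$ made by $d$ are cheap, by Claim 1. In both cases $d$ is admissible at $z^k$, which contradicts the fact that $k$ was abandoned there. □

**Lemma 4.5.** *A failure multiplies $\Pi$ by at most $1-1/2560$.*

*Proof.* Let $l,\pi$ refer to the interval before Step 3, and $\pi'$ to the interval after it. Let $y$ maximize $\pi'$. Lemma 4.4 gives
$$y(j)-l(j)+1\le a+4P\le1280a.$$
Hence
$$\pi'(y)=\Bigl(1-\frac{\lceil a/2\rceil}{y(j)-l(j)+1}\Bigr)\pi(y)\le\Bigl(1-\frac1{2560}\Bigr)\pi(y).$$
Finally, $\pi(y)$ is at most the old value of $\Pi$. □

**Theorem 4.6.** *Suppose that $f$ satisfies* (SSQJ) *and has a minimizer, and that $\operatorname{dom}f$ satisfies* (J$^\natural$-EXC). *Let $x_0\in\operatorname{dom}f$ be given, and let $L\ge2$ be such that some minimizer is within $\ell_\infty$-distance $L$ of $x_0$. Then a minimizer of $f$ can be found deterministically with $O(n^2\log L)$ comparisons and arithmetic operations, without knowledge of $L$.*

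*Proof.* Consider one run of CUT_AND_PUSH, with $N_{\rm s}$ successes and $N_{\rm f}$ failures. Lemma 4.5 and (4.1) give
$$N_{\rm f}\le5120\,n\ln(2\rho+1).$$
Lemma 4.3 and (4.1) give
$$2^{N_{\rm s}}\,8^{-N_{\rm f}}\le(2\rho+1)^{2n}.$$
So there are $O(n\log\rho)$ iterations, and each takes $O(n)$ time.

Run the algorithm with $\rho=2,4,16,256,\dots$, squaring $\rho$ each time. After each run, test the output by Theorem 4.1 in $O(n^2)$ time. The test succeeds at the latest for the first $\rho\ge L$, which satisfies $\rho\le L^2$. The values of $\log\rho$ used sum to $O(\log L)$. □

Combining this with Theorem 3.1 gives the following corollary, of which (i) sharpens Theorem 1.1.

**Corollary 4.7.** *Let $\operatorname{dom}f$ have $\ell_\infty$-diameter at most $L$, where $L\ge2$, and let a vector in $\operatorname{dom}f$ be given. Then $f$ can be minimized in $O(n^2\log L)$ time in each of the following cases.*

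(i) *$f$ satisfies* (SSQM$^{\ne}$) *and $\operatorname{dom}f$ is M-convex.*

(ii) *$f$ satisfies* (SSQM$^\natural$) *and $\operatorname{dom}f$ is M$^\natural$-convex.*

(iii) *$f$ is jump M$^\natural$-convex, or in particular jump M-convex.*

**Remark 4.8.** The assumption on $\operatorname{dom}f$ is used only for the time bound. The output is correct under (SSQJ) alone. □

## 5 Lower Bounds

### 5.1 Construction of Quasi M$^\natural$-convex Functions

We first show how to hide an arbitrary function with (SSQM$^\natural$) inside a larger interval. The data are the following:

- a finite interval $B=\prod_kB_k$, and nonempty subintervals $I_k\subseteq B_k$;
- a nonempty set $R\subseteq V$;
- weights $0<w_k<2$ such that $w_k>w_i$ whenever $k\in R$ and $i\notin R$;
- a number $c\in\frac12\mathbf Z$.

Define
$$G(x)=\sum_{k\in V}w_k\operatorname{dist}(x(k),I_k),\qquad\tau(x)=x(V)-c,$$
$$F_0=G+2|\tau|,\qquad F_-=G-2\tau,\qquad F_+=G+2\tau.$$
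We say that $k$ is *high* at $x$ if $x(k)>\max I_k$, and *low* at $x$ if $x(k)<\min I_k$. Put
$$B^-=\{x\in B\mid\text{no }k\in R\text{ is high}\},\qquad B^+=\{x\in B\mid\text{no }k\in R\text{ is low}\},\qquad B'=B^-\cap B^+.$$
These three sets are intervals. On $B\setminus B'$, define
$$F=\begin{cases}F_-&\text{on }B^-\setminus B',\\ F_+&\text{on }B^+\setminus B',\\ F_0&\text{on }B\setminus(B^-\cup B^+).\end{cases}$$

**Lemma 5.1.** *Let $\operatorname{dom}f=B$. Suppose that $f$ is a strictly increasing transform of $F$ on $B\setminus B'$, that $f_{B'}$ satisfies* (SSQM$^\natural$), *and that all values of $f$ on $B'$ are smaller than all values on $B\setminus B'$. Then $f$ satisfies* (SSQM$^\natural$).

*Proof.* Only the order of the values matters. We may therefore assume that $f=F$ on $B\setminus B'$ and that $f\le\min\{F_-,F_+\}$ on $B'$. Then
$$f\le F_0\ \text{ on }B,\qquad f\le F_-\ \text{ on }B^-,\qquad f\le F_+\ \text{ on }B^+.\tag{5.1}$$

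Let $x,y\in B$ and $x(k)\ne y(k)$. We must find a move $d$ from $x$ toward $y$, of the form $\pm\chi_k$ or $\pm(\chi_k-\chi_i)$, that satisfies (2.2). This requirement is symmetric in $x$ and $y$.

It holds by assumption if $x,y\in B'$. Next, the three functions in (5.1) are M$^\natural$-convex on their respective intervals. If $f$ agrees with the same one of them at $x$ and $y$, then (2.1) for that function and (5.1) give (2.1) for $f$.

Note that $f(y)=F_0(y)$ when $y\in B^-\setminus B'$ and $\tau(y)\le0$. Hence only two cases remain, up to exchanging $x$ with $y$ and reversing the signs of all coordinates. We use two consequences of the condition on the weights.

(a) If $a\in R$ is high at $x$, $y\in B^-$ and $x(i)<y(i)$, then $\chi_i-\chi_a$ is a move toward $y$ that strictly decreases $G$.

(b) If $b\in R$ is low at $x$, $y\in B^+$ and $x(i)>y(i)$, then $\chi_b-\chi_i$ is a move toward $y$ that strictly decreases $G$.

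For (a), coordinate $a$ saves $w_a$. Coordinate $i$ costs at most $w_i<w_a$ if $i\notin R$. It costs nothing if $i\in R$, since then $x(i)<y(i)\le\max I_i$. Statement (b) is symmetric. Neither move changes $\tau$.

(Case 1: $x\in B^-\setminus B'$ and $y\in B^+$) Some $b\in R$ is low at $x$.

If $x(k)>y(k)$, the move (b) with $i=k$ stays in $B^-$ and decreases $F_-$. By (5.1) it decreases $f$.

Suppose that $x(k)<y(k)$. If $x+\chi_k\in B^-$, then $f(x+\chi_k)<f(x)$, because $w_k<2$. Otherwise $k\in R$ and $x(k)=\max I_k<y(k)$. Then $y\in B^+\setminus B'$ and $y-\chi_k\in B^+$, so $f(y-\chi_k)<f(y)$.

(Case 2: $x\notin B^-\cup B^+$ and $y\in B^-$, with $y\in B'$ or $\tau(y)>0$) Here $f(x)=F_0(x)$, and $R$ contains both a high and a low coordinate of $x$.

If $x(k)<y(k)$, use (a). If $x(k)>y(k)$ and $y\in B'$, use (b). Both moves decrease $F_0$, and hence $f$.

It remains to treat $x(k)>y(k)$ with $y\notin B'$ and $\tau(y)>0$. If $y+\chi_k\in B^-$, then $f(y+\chi_k)<f(y)$. Otherwise $k\in R$ and $y(k)=\max I_k$, so $k$ is high at $x$.

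- If $\tau(x)>0$, then $\tau(x)\ge\frac12$. The move $-\chi_k$ decreases $G$ and does not increase $|\tau|$, so it decreases $f$.
- If $\tau(x)\le0$, then $x(V)<y(V)$, so $x(i)<y(i)$ for some $i$. We use (a) with $a=k$. □

### 5.2 Number of Queries

**Theorem 5.2.** *Let $n$ be sufficiently large, let $L\ge7$, and put $h=\lfloor\log_8(L+1)\rfloor$. Consider a deterministic algorithm that finds a minimizer of every function with* (SSQM$^\natural$) *whose effective domain is the cube $\{0,\dots,8^h-1\}^V$.*

(i) *If it uses comparisons, it makes $\Omega(n^2\log L/\log n)$ of them in the worst case.*

(ii) *If it uses evaluations, it makes $\Omega(n^2\log L/(\log n)^2)$ of them in the worst case.*

*Proof.* Put $r=\lceil200\ln n\rceil$, and let
$$q=\lfloor n/4000\rfloor\ \text{ in case (i)},\qquad q=\lfloor n/(4000\ln n)\rfloor\ \text{ in case (ii)}.$$
A vector is *named* if it occurs in a query or is the output.

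An adversary defines $f$ in stages $s=1,2,\dots$. At the start of stage $s$ there is an interval $B$ with the following properties.

- The function is already defined outside $B$, with values greater than $-s$.
- No vector of $B$ has been named.
- For some power $W\ge8$ of $8$, each side $B_k$ has $W$ points (then $k$ is *active*) or $W/8$ points.

Initially $B$ is the whole cube, $W=8^h$, and all coordinates are active. Let $A$ be the set of active coordinates, and put $m=|A|$. We first describe a stage with $m\ge n/2$.

Let $c$ be the sum of the midpoints of the sides of $B$. For $k\notin A$ put $I_k=B_k$. For $k\in A$, divide $B_k$ into eight equal subintervals, one of which will be $I_k$. Define
$$E(x)=\sum_{k\in A}\operatorname{dist}(x(k),I_k)+2|\tau(x)|.$$

The next $q$ queries are answered as if the vectors of $B$ were ordered by $E$ and had values in $(-s-1,-s)$. In case (ii), a vector of $B$ receives the value of an earlier vector of this stage with the same $E$-value, if there is one. Otherwise it receives the midpoint of the gap in $(-s-1,-s)$ determined by its rank among those vectors.

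Given the previous answers, each answer is one of at most $b$ possibilities, where $b=3$ in case (i) and $b=2q+1\le n$ in case (ii). In both cases $b^q\le e^{n/1000}$. Thus there is a set $X\subseteq B$ with $|X|\le4e^{n/1000}$, independent of the choice of the $I_k$, that contains every vector of $B$ that can be named in this stage.

**Claim 1:** The $I_k$ can be chosen so that every $x\in X$ with $\tau(x)\ge0$ has at least $m/48$ high coordinates, and every $x\in X$ with $\tau(x)\le0$ has at least $m/48$ low coordinates.

[Proof of Claim 1] Let $\tau(x)\ge0$, and let $g$ be the number of active $k$ for which $x(k)$ is not in the lowest eighth of $B_k$. Summing the deviations from the midpoints, and using $n-m\le m$, we get
$$0\le\tau(x)\le g\,\frac W2-(m-g)\frac{3W}8+m\,\frac W{16}.$$
Hence $g\ge5m/14>m/3$.

Choose the $I_k$ independently and uniformly. Each of these $g$ coordinates is high with probability at least $1/8$. By the Chernoff bound, fewer than $m/48$ are high with probability at most $e^{-m/192}\le e^{-n/384}$. The case $\tau(x)\le0$ is symmetric. The claim follows from the union bound, since $8e^{n/1000-n/384}<1$. [End of Claim 1]

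Fix such a choice. The queries and answers of the stage are now determined, and at most $2q$ vectors are named in it. For each named $x\in B$, record its set of high coordinates if $\tau(x)\ge0$, and its set of low coordinates if $\tau(x)\le0$. This gives at most $4q$ subsets of $A$, each of size at least $m/48$.

We also record the ties. In case (i), consider each compared pair $x,y\in B$ with $E(x)=E(y)$. In case (ii), pair each queried vector of $B$ with one earlier vector of the stage having the same $E$-value, if there is one. Let $U\subseteq\mathbf R^A$ be spanned by the vectors
$$\bigl(\operatorname{dist}(x(k),I_k)-\operatorname{dist}(y(k),I_k)\bigr)_{k\in A}$$
for these pairs. Then $\dim U\le q$.

**Claim 2:** There are $R\subseteq A$ with $|R|=r$ and $\delta\in U^\perp$ such that $R$ meets every recorded set, and $\delta(k)>\delta(i)$ for all $k\in R$ and $i\in A\setminus R$.

[Proof of Claim 2] Let $H$ be the matrix of the orthogonal projection onto $U$, and put $A_0=\{k\in A\mid H_{kk}\le1/16\}$. Since $\operatorname{tr}H\le q$, we have $|A\setminus A_0|\le16q\le m/96$. So every recorded set has at least $m/96$ elements in $A_0$.

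Call an entry of $H$ *large* if its absolute value exceeds $1/(8r)$. Each row has at most $64r^2$ large entries, because $\sum_kH_{ik}^2=H_{ii}\le1$.

Draw $r$ elements of $A_0$ independently and uniformly, and let $R$ be the set drawn. Consider the following three events.

- Two draws coincide. The probability is $O(r^2/n)$.
- $R$ misses a recorded set. The probability is at most $4q\,e^{-r/96}$.
- Some row of $H$ has large entries in two of the drawn columns. The probability is at most $m\,r^2(64r^2/|A_0|)^2=O(r^6/n)$.

All three probabilities tend to zero, so some $R$ avoids all three events.

For $k\in A_0$ we have $|H_{ik}|\le\sqrt{H_{ii}H_{kk}}\le1/4$. Let $\chi_R$ be the characteristic vector of $R$. Every entry of $H\chi_R$ then has absolute value at most $1/4+r/(8r)=3/8$. The vector $\delta=\chi_R-H\chi_R$ lies in $U^\perp$. It is at least $5/8$ on $R$ and at most $3/8$ elsewhere. [End of Claim 2]

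Put $w_k=1+\varepsilon\delta(k)$ for $k\in A$ and $w_k=1/2$ for $k\notin A$, with $\varepsilon>0$ small. These weights meet the conditions of Section 5.1. Let $F$ and $B'$ be as defined there.

A named vector $x\in B$ with $\tau(x)\ge0$ has a high coordinate in $R$, so $x\notin B^-$. One with $\tau(x)\le0$ has a low coordinate in $R$, so $x\notin B^+$. In both cases $x\notin B'$ and $F(x)=F_0(x)$.

Passing from $E$ to $F_0$ preserves the reported ties, because $\delta\in U^\perp$. It preserves the reported strict inequalities, because $\varepsilon$ is small. We can therefore define $f$ on $B\setminus B'$ as a strictly increasing transform of $F$, with values in $(-s-1,-s)$, that agrees with all answers. The next stage starts with $B'$, in which the coordinates of $R$ are no longer active.

When $m<n/2$, the adversary performs one stage without answering any query. It takes $R=A$, arbitrary eighths $I_k$ for $k\in A$, and weights $1$ on $A$ and $1/2$ elsewhere. After this stage all sides have $W/8$ points. The adversary then replaces $W$ by $W/8$ and makes all coordinates active.

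The construction ends when $W=1$ or when the algorithm stops. On the remaining interval, $f$ is set to a constant smaller than all its other values. Applying Lemma 5.1 from the innermost interval outward shows that $f$ satisfies (SSQM$^\natural$).

All minimizers lie in the innermost interval. If the algorithm stopped within a stage before making $q$ queries there, its output would lie outside $B'$ and would be wrong. For each of the $h$ values of $W$, there are at least $n/(2r)$ stages with $m\ge n/2$. The algorithm therefore makes at least $hqn/(2r)$ queries, which gives (i) and (ii). □

A cube is an M$^\natural$-convex set, so these functions are covered by Theorem 4.6 and by Corollary 4.7 (ii). For large $n$ and $L\ge7$, the deterministic comparison complexity of both problems thus lies between $\Omega(n^2\log L/\log n)$ and $O(n^2\log L)$.

**Remark 5.3.** Theorem 5.2 concerns deterministic algorithms and the class (SSQM$^\natural$). We do not prove it for M-convex functions or for the class in Theorem 1.1, where a smaller coefficient of $\log L$ may still be possible. Whether the remaining factor of $\log n$ can be removed is also left open. □
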